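# Minimax prediction from glucodensities and other infinite-dimensional covariates with the Gaussian kernel and missing responses

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian kernel is routinely applied to curves and probability distributions, such as the glucodensities produced by continuous glucose monitoring. It is universal on these spaces, but the available regression rates rest on assumptions expressed through the kernel itself. We prove that Gaussian kernel ridge regression is minimax optimal under ordinary smoothness assumptions. Our tool is an oracle inequality, valid for every covariate law on a Hilbert space, which bounds the risk by the squared *bias* of an estimator in a white noise experiment. It has three main consequences: i) On the Wasserstein space of an interval, one choice of tuning parameters attains the minimax risk $(\log n)^{-2s}$ for every smoothness $s>0$, and the analogous result holds for Besov balls of curves; ii) For every log-concave covariate law with covariance eigenvalues of order $j^{-2\alpha-1}$, the minimax risk for Lipschitz regression is of order $(\log n)^{-2\alpha-2}$, and the Gaussian kernel attains it without knowing the law; iii) For Gaussian covariates, no local averaging estimator attains the rate in ii). Responses may be missing, with heavy-tailed inverse probability weights.

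## Motivation and outline of contributions

Matabuena, Félix, Meijide-García and Gude (2020) predict glycosylated hemoglobin from the distribution of a patient's glucose values. They use a Gaussian kernel in the Wasserstein distance and correct for missing responses by weighting. They justify the kernel by two facts: it has optimal rates for low-dimensional data, and it remains well defined for infinite-dimensional data. This leaves open whether it is optimal for the infinite-dimensional data to which they apply it.

We show that it is, and we identify the order of the bandwidth. We also show that, for natural covariate laws, it converges strictly faster than the local smoothers commonly used in functional data analysis.

## 1 Introduction

### 1.1 Predictive models with functional covariates

Nonparametric functional regression is mostly based on Nadaraya–Watson and nearest neighbor estimators, whose error bounds involve small ball probabilities (Ferraty and Vieu, 2006). Slow rates are unavoidable. Mas (2012) proved pointwise lower bounds. Meister (2016) obtained logarithmic minimax rates under metric entropy conditions, for smoothness at most one and the least favorable design.

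The integrated risk under a *given* design can be much smaller. Adcock, Griebel and Maier (2024) study Lipschitz maps under Gaussian laws through Hermite expansions, and Liu (2026) obtains sharp minimax rates under product measures. We claim no priority for the minimax rate under product designs.

Bizeul and Klartag (2025) treat isotropic log-concave laws on $\mathbb R^d$. Their optimality results require polynomial approximation to be as fast as in the Gaussian case. We need neither independent coordinates nor such an approximation hypothesis.

### 1.2 RKHS models in infinite dimension

In $\mathbb R^d$, the reproducing kernel Hilbert space (RKHS) of the Gaussian kernel gives nearly optimal rates (Eberts and Steinwart, 2013). These rates adapt to the intrinsic dimension (Hamm and Steinwart, 2021; Tang et al., 2024). The bounds depend on the ambient dimension, for example through a factor $(\log n)^{d+1}$.

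On Hilbert spaces the kernel is characteristic, and it is universal on compact sets (Christmann and Steinwart, 2010; Ziegel et al., 2024). Regression rates have been obtained under source conditions (Szabó et al., 2016; Meunier et al., 2022), and classification rates under a noise condition (Fiedler, 2026). To our knowledge, minimax optimality over Hölder classes on infinite-dimensional sets was not known.

There is a specific obstacle. If the RKHS element used to approximate the regression function is built from finitely many coordinates, it carries the factor $\exp(-\|x_{\rm tail}\|^2/2\sigma^2)$. At the optimal bandwidth $\sigma$ this factor can be polynomially small in $n$. We cancel it with a polynomial built from Poisson probabilities.

### 1.3 Summary of the results

Let $\{(X_i,Y_i,R_i)\}_{i=1}^n$, $n\ge2$, be independent copies of $(X,Y,R)$. The covariate $X$ takes values in a separable Hilbert space and has law $P$. The response satisfies $|Y|\le1$ and is observed when $R=1$. We assume $R\perp Y\mid X$, and write
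$$\pi(x)=\mathbb P(R=1\mid X=x),\qquad m(x)=E(Y\mid X=x),\qquad \mathcal R(\hat m)=E\int(\hat m-m)^2\,dP .$$

- **Oracle inequality.** Theorem 1 reduces Gaussian kernel ridge regression to bias reduction in white noise.
- **Prediction.** Theorems 2 and 3 and Corollary 4 give the rates in Table 1.
- **Independence testing.** Corollary 5 shows that the Gaussian Hilbert–Schmidt independence criterion (HSIC) detects dependence on a glucodensity at the optimal Wasserstein separation.

| Covariate | Design | Regression function | Minimax risk |
|---|---|---|---|
| Glucodensity | arbitrary | smoothness $s>0$ | $(\log n)^{-2s}$ |
| Glucodensity | arbitrary log-concave | Lipschitz | $(\log n)^{-4}$ |
| Curve of Besov regularity $\alpha$ | arbitrary | smoothness $s>0$ | $(\log n)^{-2\alpha s}$ |
| Element of a Hilbert space | each log-concave law with eigenvalues $\asymp j^{-2\alpha-1}$ | Lipschitz | $(\log n)^{-2\alpha-2}$ |

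*Table 1. Gaussian kernel ridge regression attains every rate up to a constant factor.*

## 2 Gaussian kernel models

### 2.1 Predictive model and oracle inequality

Let $H_\sigma$ be the RKHS of $K_\sigma(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$. We use the weighted estimator of Liu and Goldberg (2020), with a fixed penalty:
$$
\tilde m_\sigma=\arg\min_{h\in H_\sigma}\ \sum_{i=1}^nR_i\,w(X_i)\{Y_i-h(X_i)\}^2+\sqrt n\,\|h\|_{H_\sigma}^2 .
$$
Let $\hat m_\sigma$ be $\tilde m_\sigma$ clipped to $[-1,1]$. Throughout, the weight function satisfies, for some constant $\kappa\ge1$,
$$
0\le w\le n^{1/4},\qquad w\pi\le\kappa,\qquad P(w\pi<1/\kappa)\le\kappa n^{-1/\kappa}.\tag{1}
$$

If $\pi$ is bounded below, $w=1$ satisfies (1). If only $E\pi(X)^{-t}<\infty$ for some $t>0$, we may take $w=\min(1/\tilde\pi,n^{1/4})$, where $\tilde\pi$ is any function within a constant factor of $\pi$.

The estimator does not depend on a choice of origin or orthonormal basis. For the analysis we choose both and identify the space with $\ell^2$. For $k>0$ and $\theta\in(0,1/2]$, define
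$$
\Lambda(x)=\sum_{j\ge1}\log\Big(1+b_j^{\theta}\,\frac{x_j^2}{\sigma^2}\Big),\qquad b_j=(1+j/k)^2 .
$$
Roughly, $\Lambda(x)$ counts the coordinates of $x$ that are visible at resolution $\sigma$.

Let $Z$ be a sequence of independent standard normal variables, independent of $X$. For measurable $F:\mathbb R^{\mathbb N}\to\mathbb R$, put
$$\bar F(x)=EF(x+2\sigma Z).$$

**Theorem 1.** *For each $\theta\in(0,1/2]$ there is $c_\theta>0$ such that the following holds with $k=c_\theta\log n$. For every $P$, $m$, $\sigma>0$ and every $F$ with $EF(X+2\sigma Z)^2<\infty$,*
$$
\mathcal R(\hat m_\sigma)\le C\Big[\,E\{m(X)-\bar F(X)\}^2+n^{-1/4}EF(X+2\sigma Z)^2+\mathbb P\{\Lambda(X)>k\}+n^{-c}\Big].
$$
*The constants $C,c>0$ depend only on $\theta$ and $\kappa$.*

We can view $F$ as an estimator of $m(x)$ from the noisy observation $x+2\sigma Z$. It may use full knowledge of $m$ and $P$, and its variance may be a small power of $n$. Kernel ridge regression inherits its squared bias.

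### 2.2 Arbitrary designs

For $0<p\le2$ and $\alpha>1/p-1/2$, consider the Besov body
$$
\Theta=\Big\{x:\ \Big(2^{-l}\sum_{2^l\le j<2^{l+1}}|x_j|^p\Big)^{1/p}\le B\,2^{-l(\alpha+1/2)}\ \text{ for all } l\ge0\Big\}.
$$
The case $p=2$ contains Sobolev balls of curves. Glucodensities will correspond to $p=\alpha=1$.

For $s>0$, let $D=\lceil s\rceil-1$. A function $m:V\to[-1,1]$ belongs to $\mathcal C^s(V)$ if, for each $z\in V$, there are $i$-linear forms $T_{z,i}$ of operator norm at most one such that
$$
\Big|m(x)-m(z)-\sum_{i=1}^DT_{z,i}(x-z,\dots,x-z)\Big|\le\|x-z\|^s\qquad(x\in V).
$$
This class contains the usual Hölder ball defined through Fréchet derivatives. The class $\mathcal C^1$ consists of the 1-Lipschitz functions bounded by one.

From now on, constants may depend on $\alpha,p,B,s,\kappa$. They never depend on $n$, $\sigma$ or $m$, and those in upper bounds do not depend on $P$.

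**Theorem 2.** *There are $A_0,A_1>0$, depending only on $(\alpha,p,B)$, with the following properties.*

*i) Let $s>0$, let $V\subset\Theta$ have $P(V)=1$, and let $m\in\mathcal C^s(V)$. If $\sigma\ge A_0(\log n)^{-\alpha-1/2}$, then*
$$\mathcal R(\hat m_\sigma)\le C(\sigma^2\log n)^s.$$

*ii) For large $n$, every estimator has risk at least $c(\log n)^{-2\alpha s}$ for some $P$ on $\Theta$ and some $m\in\mathcal C^s(\ell^2)$. This holds even without noise or missing responses.*

*iii) If $\sigma\le A_1(\log n)^{-\alpha-1/2}$, the worst-case risk of $\hat m_\sigma$ does not tend to zero, even for constant $m$.*

Thus $\sigma=A_0(\log n)^{-\alpha-1/2}$ is minimax optimal for all $s$ simultaneously.

### 2.3 Log-concave designs

A law on $\ell^2$ is log-concave if all its finite-dimensional marginals are. Examples are Gaussian processes and Gaussian processes conditioned on convex constraints, such as monotonicity. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the covariance eigenvalues of $P$.

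**Theorem 3.** *Let $P$ be log-concave and $\alpha>0$.*

*i) Suppose that $P(\Theta)=1$, or that $\lambda_j\le B^2j^{-2\alpha-1}$ for all $j$. If $A_0$ is large enough, then for all $m\in\mathcal C^1(\ell^2)$ and $\sigma\ge A_0(\log n)^{-\alpha-1/2}$,*
$$\mathcal R(\hat m_\sigma)\le C\,\frac{\sigma^2}{\log n}.$$

*ii) Let $d=\lceil\log 2n\rceil$. Every estimator has risk at least $c\min(1,\lambda_d/d)$ for some $m\in\mathcal C^1(\ell^2)$, with $c$ an absolute constant. This holds even if $P$ is known and there are no noise and no missing responses.*

*iii) Suppose $P$ is Gaussian with $\lambda_j\asymp j^{-2\alpha-1}$, and no response is missing. Consider an estimator $\sum_ia_i(x)Y_i$ whose weights depend only on $x,X_1,\dots,X_n$ and satisfy $a_i\ge0$ and $\sum_ia_i\le1$. For large $n$, its worst-case risk over $\mathcal C^1(\ell^2)$ is at least $c_P(\log n)^{-2\alpha-1}$.*

When $\lambda_j\asymp j^{-2\alpha-1}$, parts i) and ii) match for each individual design. For Brownian covariates, $\alpha=1/2$. The small ball bound is then $(\log n)^{-1}$, no local average improves on $(\log n)^{-2}$, and the Gaussian kernel attains the optimal $(\log n)^{-3}$.

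### 2.4 Bandwidth selection

The values of $\alpha$ and $A_0$ need not be known. Take an independent second sample of size $n$. Choose $\hat\sigma\in\{2^{-i}:0\le i\le\log n\}$ to minimize the average of $Rw(X)\{Y-\hat m_\sigma(X)\}^2$ over that sample.

Given the first sample, each average has variance at most $16\kappa n^{-3/4}$. Its mean is $\int w\pi(\hat m_\sigma-m)^2dP$ plus a term free of $\sigma$. The expected maximal deviation over the grid is therefore $O(n^{-3/8}\sqrt{\log n})$. By (1),
$$\mathcal R(\hat m_{\hat\sigma})\le\kappa^2\min_\sigma\mathcal R(\hat m_\sigma)+Cn^{-c},$$
where the minimum is over the grid. Hence one procedure attains all the rates in Table 1.

## 3 Glucodensity analysis

### 3.1 Handling multiple sources

After rescaling, a glucodensity is a probability distribution on $[0,1]$. The distance $\mathcal W_2$ between two such distributions is the $L^2(0,1)$ distance between their quantile functions. Let $V$ be the product of this space with a fixed bounded set of finite-dimensional vectors, which holds the numerical and indicator-coded categorical covariates. The global kernel of Matabuena et al. (2020) is $K_\sigma$ on $V$, once the relative weights of the sources are absorbed in the norm.

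Let $q$ be a quantile function and $I$ a dyadic interval of length $2^{-l}$. The Haar coefficient of $q$ on $I$ is at most $2^{-l/2}$ times the oscillation of $q$ on $I$, in absolute value. The oscillations at one level sum to at most one. Listing the finite-dimensional coordinates first, we obtain
$$V\subset\Theta\quad\text{with } p=\alpha=1\text{ and some } B.\tag{2}$$

Conversely, fix a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi'|\le1/2$. The quantile functions
$$q_t(u)=u+d^{-1}\sum_{i=1}^dt_i\,\psi(du-i+1),\qquad t\in[0,1]^d,\tag{3}$$
form a $d$-dimensional cube of side $\|\psi\|_2\,d^{-3/2}$. The corresponding densities are smooth and take values in $[2/3,2]$. Our lower bounds use only these densities.

In this section $\sigma=A_0(\log n)^{-3/2}$, with $A_0$ a large constant.

### 3.2 Prediction

**Corollary 4.** *The minimax risk over all designs on $V$ and all $m\in\mathcal C^s(V)$ is of order $(\log n)^{-2s}$, for every $s>0$. Over log-concave designs and $m\in\mathcal C^1(V)$ it is of order $(\log n)^{-4}$. The estimator $\hat m_\sigma$ attains all these rates.*

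### 3.3 Testing statistical independence

Let $\phi_X=K_\sigma(X,\cdot)$ and $\phi_Y=K_\sigma(Y,\cdot)$. The square root of HSIC is
$$\Delta=\|E(\phi_X\otimes\phi_Y)-E\phi_X\otimes E\phi_Y\|.$$
Suppose here that $\pi$ is known and $\pi\ge1/\kappa$. Define $\hat\Delta$ by replacing each expectation by the sample average with weights $R_i/\pi(X_i)$. We measure dependence by $\mathcal D=\mathcal W_1(P_{X,Y},P_X\otimes P_Y)$, the Wasserstein distance between laws on $V\times[-1,1]$.

**Corollary 5.** *For every joint law,*
$$\mathcal D\le C/\log n+Cn^{1/8}\Delta .$$
*The test that rejects independence when $\hat\Delta>n^{-1/4}$ has both error probabilities $O(n^{-1/4})$, uniformly over the null and over $\mathcal D\ge C'/\log n$, for a large constant $C'$. For a small constant $c$, no test is uniformly consistent against $\mathcal D\ge c/\log n$.*

## 4 Discussion

Theorems 2 and 3 use the variance allowance of Theorem 1 differently. For arbitrary designs, a noisy observation locates the covariate to within $\sigma\sqrt{\log n}$, and a Taylor expansion completes the estimate. For log-concave designs, a polynomially large variance allows the noise to be partly deconvolved, which improves the resolution to $\sigma/\sqrt{\log n}$. Theorem 3 iii) shows that negative weights are essential for this gain among averaging estimators.

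The results have limits. The constants have not been optimized, and we make no claim about performance at clinical sample sizes. Covariates are assumed to be observed exactly. The weights must be fixed, or estimated on independent data. We do not determine the exact rate for a bandwidth of constant order, such as the median heuristic.

## 5 Conclusion and practical implications

The Gaussian–Wasserstein kernel loses nothing in rate against any other predictor based on glucodensities, whatever the smoothness of the regression function. It requires no preliminary dimension reduction, and the response probabilities need only be known up to a constant factor. A bandwidth search should reach values of order $(\log n)^{-3/2}$. Bandwidths of smaller order are inconsistent in the worst case.

## Appendix: Proofs

Since $\mathcal R(\hat m_\sigma)\le4$, it suffices to prove the upper bounds for large $n$. We repeatedly use $\sum_j1/b_j\le k$.

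### A.1 The oracle inequality

In Lemmas 6 and 7, $k>0$ is arbitrary and $V$ is any nonempty subset of $\{\Lambda\le k\}$. In their proofs we rescale so that $\sigma=1$.

**Lemma 6.** *There is a set $\mathcal N\subset V$ with $|\mathcal N|\le e^{(4+1/\theta)k}$, and a measurable map $\hat z:\mathbb R^{\mathbb N}\to\mathcal N$, such that for all $t>0$ and $x\in V$,*
$$\mathbb P\big\{\|\hat z(x+t\sigma Z)-x\|>C_{t,\theta}\,\sigma\sqrt k\big\}\le e^{-k}.$$

*Proof.* Round every coordinate of $x\in V$ towards zero, obtaining a finitely supported integer sequence $[x]$. Then $\Lambda([x])\le k$ and
$$\|x-[x]\|^2\le\sum_j\min(1,x_j^2)\le\Lambda(x)/\log2\le2k.$$
Summing over finitely supported integer sequences $v$, the number of possible roundings is at most
$$
\sum_ve^{\{k-\Lambda(v)\}/\theta}\le e^{k/\theta}\prod_j\Big(1+\frac2{b_j}\sum_{i\ge1}i^{-2/\theta}\Big)\le e^{k/\theta+4k}.
$$
Form $\mathcal N$ by choosing one point of $V$ for each rounding that occurs. Every $x\in V$ is within $3\sqrt k$ of some $z_0\in\mathcal N$.

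Let $\hat z(y)$ maximize $\sum_jy_jz_j-\|z\|^2/2$ over $z\in\mathcal N$. These series converge almost surely for $y=x+tZ$, and we define $\hat z$ as a fixed point of $\mathcal N$ where they do not.

Suppose $r=\|x-z\|\ge6\sqrt k$. The event $\hat z=z$ implies
$$2t\langle Z,z-z_0\rangle\ge r^2-\|x-z_0\|^2\ge3r^2/4.$$
Since $\|z-z_0\|\le3r/2$, this has probability at most $e^{-r^2/(32t^2)}$. A union bound over $\mathcal N$ finishes the proof. ∎

The next lemma is the main step.

**Lemma 7.** *There is $\chi:\ell^2\to[0,1]$, with $\chi\ge1-3e^{-k}$ on $V$, such that*
$$\|\chi\bar F\|_{H_\sigma}^2\le e^{C_\theta k}\,\sup_{z\in V}EF(z+2\sigma Z)^2$$
*for every $F$ for which the right side is finite.*

*Proof.* Let $\|\cdot\|_a$ denote the norm in the RKHS of $e^{a\langle x,y\rangle}$ on $\ell^2$. We use four facts.

(a) The monomials $y^\nu$ are orthogonal, and $\|y^\nu\|_a^2=\nu!\,a^{-|\nu|}$.

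(b) $\|uv\|_{a+b}\le\|u\|_a\|v\|_b$.

(c) For any $z$, the function $x\mapsto e^{-\|x-z\|^2/2}u(x-z)$ has norm $\|u\|_1$ in $H_1$.

(d) $\|\bar G(z+\cdot)\|_{1/4}^2\le EG(z+2Z)^2$ for any $G$ and $z$.

Facts (a) and (c) follow by expanding and factoring the kernels, as in Steinwart et al. (2006). Fact (b) is the product theorem of Aronszajn (1950). For (d), put $\Phi(y)=\exp(\langle y,Z\rangle/2-\|y\|^2/8)$. Then $E\Phi(y)\Phi(y')=e^{\langle y,y'\rangle/4}$, so $\Phi$ is a feature map. The Cameron–Martin formula gives $\bar G(z+y)=E\{G(z+2Z)\Phi(y)\}$, which proves (d).

*Step 1: a polynomial that cancels the Gaussian factor.* Let $C_1$ be the constant of Lemma 6 for $t=2$. For a finitely supported multi-index $\nu$, set
$$\omega(\nu)=\prod_{j:\,\nu_j\ge1}b_j(1+\nu_j)^2,\qquad
\mathcal S=\{\nu:\ |\nu|\le(C_1^2+1)k,\ \ \omega(\nu)\le e^{5k/\theta}\}.$$
We have $\sum_\nu1/\omega(\nu)\le\prod_j(1+1/b_j)\le e^k$, so $|\mathcal S|\le e^{5k/\theta+k}$. Define
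$$u(y)=\sum_{\nu\in\mathcal S}\prod_j\frac{(y_j^2/2)^{\nu_j}}{\nu_j!},\qquad\eta(y)=e^{-\|y\|^2/2}u(y).$$
By (a),
$$\|u\|_{1/2}^2=\sum_{\nu\in\mathcal S}\prod_j\binom{2\nu_j}{\nu_j}\le|\mathcal S|\,4^{(C_1^2+1)k}\le e^{Ck}.\tag{4}$$

Let $N=(N_j)$ have independent Poisson coordinates with means $y_j^2/2$. Then $\eta(y)=\mathbb P(N\in\mathcal S)$. In particular, $0\le\eta\le1$ on the whole space.

*Step 2: $\eta$ is close to one where needed.* Let $y=x-z$, with $x,z\in V$ and $\|y\|\le C_1\sqrt k$. The inequality $1+(a-b)^2\le(1+a^2)^2(1+b^2)^2$ gives $\Lambda(y)\le4k$. Since $(1+i)^{2\theta}\le2i$ for $i\ge1$,
$$E\,\omega(N)^\theta\le\prod_j(1+2b_j^\theta EN_j)=e^{\Lambda(y)}\le e^{4k}.$$
Also $Ee^{|N|}=e^{(e-1)\|y\|^2/2}\le e^{C_1^2k}$. Two applications of Markov's inequality give $\eta(y)\ge1-2e^{-k}$.

*Step 3: patching.* Let $\varphi_z(x)=\mathbb P\{\hat z(x+2Z)=z\}$ and
$$\chi(x)=\sum_{z\in\mathcal N}\varphi_z(x)\,\eta(x-z).$$
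The $\varphi_z$ are nonnegative and sum to one, so $0\le\chi\le1$. Lemma 6 and Step 2 give $\chi\ge1-3e^{-k}$ on $V$.

With $y=x-z$, the term of $\chi\bar F$ indexed by $z$ is
$$e^{-\|y\|^2/2}\;u(y)\;\varphi_z(z+y)\;\bar F(z+y).$$
Apply (c), and then (b) with $1=\frac12+\frac14+\frac14$. Apply (d) to $F$ and to the indicator of $\{\hat z=z\}$. The norm of this term in $H_1$ is therefore at most $\|u\|_{1/2}\{EF(z+2Z)^2\}^{1/2}$. Summing over $\mathcal N$ and using (4) proves the claim. ∎

The following bound is a standard exchangeability argument; compare Mourtada and Rosasco (2022).

**Lemma 8.** *For every $h\in H_\sigma$, with constants depending only on $\kappa$,*
$$\mathcal R(\hat m_\sigma)\le C\big\{\|m-h\|_{L^2(P)}^2+n^{-1/2}\|h\|_{H_\sigma}^2+n^{-c}\big\}.$$

*Proof.* Add an independent observation with index $n+1$. Put $W_i=R_iw(X_i)$, and
$$G_{ij}=\sqrt{W_iW_j}\,K_\sigma(X_i,X_j),\qquad S=G(G+\sqrt n\,I)^{-1},$$
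$$v_i=\sqrt{W_i}\,m(X_i),\qquad e_i=\sqrt{W_i}\,\{Y_i-m(X_i)\}.$$
Let $\tilde m_{-i}$ be the estimator computed without observation $i$. The leave-one-out identity for ridge regression gives
$$(1-S_{ii})\sqrt{W_i}\,(\tilde m_{-i}-m)(X_i)=(Sv-v)_i+\sum_{j\ne i}S_{ij}e_j .$$

By concavity of $t\mapsto t/(t+\sqrt n)$,
$$S_{ii}\le W_i/(W_i+\sqrt n)\le\min(1/2,n^{-1/4}).$$
Given all the $(X_i,R_i)$, the $e_j$ are independent and centered, with variances at most $W_j$. Moreover $\sum_iS_{ij}^2\le S_{jj}$. Finally, $Sv$ is the ridge fit to the noiseless responses, so
$$\|Sv-v\|^2\le\sum_iW_i(m-h)^2(X_i)+\sqrt n\,\|h\|_{H_\sigma}^2.$$

Square the identity, average over $i$ and take expectations. By exchangeability,
$$E\int w\pi(\tilde m_\sigma-m)^2dP\le4\kappa\|m-h\|^2_{L^2(P)}+4n^{-1/2}\|h\|_{H_\sigma}^2+4\kappa n^{-1/4}.$$
Clipping does not increase the error and bounds its square by 4. The last condition in (1) now gives the result. ∎

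*Proof of Theorem 1.* Take $c_\theta=1/(4C_\theta+4)$ and write $J=EF(X+2\sigma Z)^2$. Let
$$V=\{x:\ \Lambda(x)\le k,\ \ EF(x+2\sigma Z)^2\le e^kJ\}.$$
Markov's inequality gives $P(V^c)\le\mathbb P\{\Lambda(X)>k\}+e^{-k}$. If $V$ is empty, the theorem is trivial.

Otherwise let $h=\chi\bar F$, with $\chi$ from Lemma 7. Then $\|h\|_{H_\sigma}^2\le n^{1/4}J$. Since $m-h=\chi(m-\bar F)+(1-\chi)m$,
$$\|m-h\|^2_{L^2(P)}\le2\|m-\bar F\|^2_{L^2(P)}+2P(V^c)+6e^{-k}.$$
Apply Lemma 8. ∎

### A.2 Arbitrary designs

Put $\gamma=\alpha+1/2$, $\beta=\gamma-1/p>0$, $\theta=\min(\beta,1)/2$ and $k=c_\theta\log n$. Since $p\le2$, block $l$ of any $x\in\Theta$ has Euclidean norm at most $B2^{-l\beta}$. Hence $\Theta$ is bounded, and
$$\|x-\Pi_Mx\|\le CM^{-\beta},\tag{5}$$
where $\Pi_M$ keeps the first $M$ coordinates.

**Lemma 9.** *For every $\varepsilon>0$ there is $A$ such that $\sigma\ge Ak^{-\gamma}$ implies $\sup_\Theta\Lambda\le\varepsilon k$.*

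*Proof.* For $0<a\le p$ and $t\ge0$ we have $\log(1+t^2)\le(2/a)t^a$. Write $\rho=2^l/k$. By the power mean inequality, block $l$ contributes at most
$$\frac{2k}a\,(B/A)^a\,(1+2\rho)^{\theta a}\rho^{1-\gamma a}$$
to $\Lambda(x)$. For $\rho\le1$, take $a=1/(2\gamma)<p$, so that the factor involving $\rho$ is $O(\rho^{1/2})$. For $\rho>1$, take $a=p$, so that it is $O(\rho^{-p(\beta-\theta)})$. Both sums over $l$ are geometric. The total is at most $Ck\{(B/A)^{1/(2\gamma)}+(B/A)^p\}$. ∎

Fix $A_0$ so that $\Theta\subset\{\Lambda\le k\}$ whenever $\sigma\ge A_0(\log n)^{-\gamma}$. The next lemma uses the classical device of estimating a Taylor polynomial from independent copies of a white noise observation (Nemirovski, 2000).

**Lemma 10.** *Let $V\subset\Theta$, $m\in\mathcal C^s(V)$ and $A_0(\log n)^{-\gamma}\le\sigma\le1$. There is $F$ such that, for all $x\in V$,*
$$|m(x)-\bar F(x)|\le C(\sigma^2\log n)^{s/2},\qquad EF(x+2\sigma Z)^2\le Cn^{1/8}.$$
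*If $s\le1$, we can take $|F|\le1$.*

*Proof.* Let $y=x+2\sigma Z$. Draw independent copies $Z^0,\dots,Z^D$ of $Z$, with average $Z^*$, and put
$$y^i=y+2\sigma\sqrt{D+1}\,(Z^i-Z^*).$$
A covariance computation shows that $y^0,\dots,y^D$ are independent, each distributed as $x+2\sigma\sqrt{D+1}\,Z$.

Let $z=\hat z(y^0)$, as in Lemma 6, and let $M=\lceil n^{1/(8s)}\rceil$. Define
$$F^*=m(z)+\sum_{i=1}^DT_{z,i}\big(\Pi_M(y^1-z),\dots,\Pi_M(y^i-z)\big).$$
Given $z$, the mean of $F^*$ is the Taylor polynomial at $z$ evaluated at the increment $\Pi_M(x-z)$. By (5), this differs from $m(x)$ by at most $\|x-z\|^s+CM^{-\beta}$. Lemma 6 and the boundedness of $\Theta$ give
$$E\|x-z\|^s\le C(\sigma\sqrt k)^s+Ce^{-k}.$$
The terms $e^{-k}$ and $M^{-\beta}$ are bounded by negative powers of $n$ and can be absorbed.

Given $z$, the arguments of each form are independent, with second moments at most $CM$. Therefore $E(F^*)^2\le CM^D\le Cn^{1/8}$. Let $F(y)$ be the average of $F^*$ over $Z^0,\dots,Z^D$. This preserves the mean and does not increase the second moment. ∎

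*Proof of Theorem 2.* Part i) is trivial for $\sigma>1$. Otherwise it follows from Theorem 1 and Lemma 10.

For ii) and iii) we use only the following property: for every power of two $d$, the covariate space contains a $d$-dimensional cube of side $cd^{-\gamma}$. For $\Theta$, use the coordinates of one block. By the Varshamov–Gilbert bound, with $d\asymp\log n$, there is a set $\mathcal X$ of at least $n^3$ vertices at mutual distances at least $r\asymp(\log n)^{-\alpha}$. Let $P$ be uniform on $\mathcal X$.

Fix a smooth function $g$ with $g(0)=1$ and $g=0$ on $[1/5,\infty)$. For signs $\epsilon_z$, put
$$m_\epsilon(x)=c_0r^s\sum_{z\in\mathcal X}\epsilon_z\,g(\|x-z\|^2/r^2).\tag{6}$$
The supports are disjoint, so the derivative of order $i\le D+1$ has norm at most $Cc_0r^{s-i}$. For increments shorter than $r$, bound the Taylor remainder using the derivative of order $D+1$. For longer increments, bound each of its terms separately. This shows that $m_\epsilon\in\mathcal C^s(\ell^2)$ for small $c_0$.

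Take independent fair signs and $Y=m_\epsilon(X)$. With probability at least $1/2$, a new covariate differs from all the training covariates, and its sign is then independent of the data. The average risk is at least $c_0^2r^{2s}/2$, which proves ii).

For iii), take $Y=1$ and $\pi=w=1$. Write $\tilde m_\sigma=\sum_ia_iK_\sigma(X_i,\cdot)$. If $\mathbf K$ is the Gram matrix, then $a=(\mathbf K+\sqrt nI)^{-1}\mathbf 1$ has Euclidean norm at most one. At a point of $\mathcal X$ outside the sample,
$$|\tilde m_\sigma|\le\sqrt n\,e^{-r^2/2\sigma^2}.$$
This tends to zero if $A_1$ is small, so the risk tends to one. ∎

### A.3 Log-concave designs

We use four published results. In each, $U$ is a log-concave random vector in $\mathbb R^M$, $Z$ is an independent standard normal vector, and $C_0$ is an absolute constant.

**(L1)** (Brascamp and Lieb, 1976.) If $f$ is 1-Lipschitz, then $\operatorname{Var}\{f(U)\mid U+\sqrt tZ\}\le t$. This is their variance inequality applied to the conditional law, which is $1/t$-strongly log-concave.

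**(L2)** (Klartag and Putterman, 2023.) For square-integrable $u(U)$, the function $a(t)=E[E\{u(U)\mid U+\sqrt tZ\}^2]$ is log-convex:
$$a(t)\le a(0)^{1-t/T}a(T)^{t/T}\qquad(0\le t\le T).$$
Their result covers absolutely continuous laws and $u$ in the Sobolev space $H^1$ of the law. It extends to $L^2$ by density, because conditional expectation is a contraction. It extends to degenerate laws by restriction to the affine hull of the support.

**(L3)** (Paouris' inequality; see Adamczak et al., 2014.) If $U$ is centered and its covariance is at most the identity, then for $t\ge1$,
$$(E\|U\|^t)^{1/t}\le C_0\{(E\|U\|^2)^{1/2}+t\}.$$

**(L4)** (The slicing theorem; Klartag and Lehec, 2025.) If $U$ has identity covariance, its density is at most $C_0^M$.

By (L1), the posterior mean gives a squared bias of order $\sigma^2$. The next lemma gains a factor $L$, at the price of a variance of order $e^L$.

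**Lemma 11.** *Let $f:\mathbb R^M\to[-1,1]$ be 1-Lipschitz and let $L\ge1$ be an integer. There is $F$ such that*
$$E\{f(U)-\bar F(U)\}^2+e^{-L}EF(U+2\sigma Z)^2\le C\sigma^2/L+2e^{-L},$$
*where $C$ is an absolute constant.*

*Proof.* Define $Qu(y)=E\{u(U)\mid U+2\sigma Z=y\}$. This is a contraction between the $L^2$ spaces of $U$ and of $U+2\sigma Z$, and its adjoint is $Q^*F=\bar F$. Put
$$\varepsilon=e^{-L},\qquad u=\varepsilon(Q^*Q+\varepsilon)^{-1}f,\qquad F=Qu/\varepsilon.$$
Then $f-\bar F=u$, and the quantity to be bounded is
$$J=\|u\|^2+\|Qu\|^2/\varepsilon=\langle u,f\rangle .$$
In particular, $\|u\|^2\le J$ and $\|Qu\|^2\le e^{-L}J$.

Let $\mathsf B$ be a Brownian motion independent of $U$, and let $t_i=4\sigma^2i/L$. Let $E_i$ denote conditional expectation given $(U+\mathsf B_t)_{t\ge t_i}$. We identify $u$ and $f$ with the random variables $u(U)$ and $f(U)$. By independence of increments, $E_i$ acts on them as conditioning on $U+\mathsf B_{t_i}$. Thus (L2) and (L1) give
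$$\|E_iu\|^2\le e^{-i}J,\qquad\|f-E_if\|^2\le t_i\qquad(0\le i\le L).$$

The $E_i$ are decreasing orthogonal projections, and $E_0$ fixes $u$ and $f$. Therefore
$$
\begin{aligned}
J&=\langle E_Lu,E_Lf\rangle+\sum_{i=0}^{L-1}\big\langle(E_i-E_{i+1})u,\,(E_i-E_{i+1})f\big\rangle\\
&\le\|E_Lu\|+\sum_{i=0}^{L-1}\|E_iu\|\,\|f-E_{i+1}f\|\\
&\le\sqrt J\,\Big\{e^{-L/2}+\frac{2\sigma}{\sqrt L}\sum_{i\ge0}e^{-i/2}\sqrt{i+1}\Big\}.
\end{aligned}
$$
The series converges, and the claim follows. ∎

*Proof of Theorem 3 i).* If $P(\Theta)=1$, then $\Lambda(X)\le k$ almost surely by Lemma 9.

Under the eigenvalue condition, restrict to the closed affine hull of the support. Take the mean as origin and the covariance eigenvectors as basis. The sequence $(\sqrt{\lambda_j})$ belongs to $\Theta$ with $p=2$. Put $t_j=b_j^\theta\lambda_j/\sigma^2$. Given $\varepsilon>0$, Lemma 9 yields $\sum_j\log(1+t_j)\le\varepsilon k$ for large $A_0$.

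The inequality $\log(1+t)\le\log(1+t_j)+t/(1+t_j)$ gives
$$\Lambda(X)\le\varepsilon k+\|U\|^2,\qquad U_j=\frac{b_j^{\theta/2}X_j}{\sigma\sqrt{1+t_j}}.$$
The vector $U$ is centered and log-concave, with uncorrelated coordinates. Their variances are $t_j/(1+t_j)\le\min\{1,\log(1+t_j)\}$. Apply (L3) to its finite sections with $t=\sqrt{\varepsilon k}$, and pass to the limit. Markov's inequality gives
$$\mathbb P\{\|U\|>2eC_0\sqrt{\varepsilon k}\}\le e^{-\sqrt{\varepsilon k}}.$$
With $\varepsilon=(1+4e^2C_0^2)^{-1}$, we obtain $\mathbb P\{\Lambda(X)>k\}\le e^{-c\sqrt{\log n}}$.

In both cases, choose $M$ with $E\|X-\Pi_MX\|^2\le1/n$. Apply Lemma 11 to the law of $\Pi_MX$, with $f$ the restriction of $m$ to $\mathbb R^M$ and $L=\lfloor\frac14\log n\rfloor$. Since $n^{-1/4}\le e^{-L}$, Theorem 1 gives
$$\mathcal R(\hat m_\sigma)\le C\big\{\sigma^2/\log n+e^{-c\sqrt{\log n}}+n^{-c}\big\}.$$
The first term dominates. ∎

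*Proof of Theorem 3 ii).* We may assume $\lambda_d>0$. In the centered eigenbasis, let $\xi(x)=(x_j/\sqrt{\lambda_j})_{j\le d}$. A ball of radius $\rho$ in $\mathbb R^d$ has volume at most $(\rho\sqrt{2\pi e/d})^d$, with $\pi$ here the numerical constant. By (L4), there is an absolute $c_1>0$ such that, with $\rho=c_1\sqrt d$, every ball of radius $\rho$ has probability at most $e^{-d}\le1/(2n)$ under the law of $\xi(X)$.

We use random ball carving, as in Charikar et al. (1998). Take a unit-rate Poisson process on $\mathbb R^d\times(0,\infty)$, whose points are centers with arrival times. Assign each point of $\mathbb R^d$ to the earliest center within distance $\rho$.

Put $\delta=\rho/d$. If the earliest center within $\rho+\delta$ of a point lies within $\rho-\delta$ of it, then the $\delta$-ball around that point lies in one cell. This event has probability $\{(d-1)/(d+1)\}^d\ge1/9$. By Fubini's theorem, there is a countable Borel partition $(\Omega_i)$ with two properties:

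- Every cell has probability at most $1/(2n)$.
- With probability at least $1/9$, $\xi(X)$ is at distance at least $\delta$ from the complement of its cell.

For independent fair signs $\epsilon_i$, let $m$ be the clipping to $[-1,1]$ of
$$\tfrac12\sqrt{\lambda_d}\,\sum_i\epsilon_i\min\{\delta,\operatorname{dist}(\xi(x),\Omega_i^c)\}.$$
At most one summand is nonzero at any point, and $\xi$ is $\lambda_d^{-1/2}$-Lipschitz. Hence $m\in\mathcal C^1(\ell^2)$.

Take $Y=m(X)$. Given a new covariate, its cell contains no training point with probability at least $1/2$, and the sign of that cell is then independent of the data. The average risk is at least $\frac1{18}\min(1,\lambda_d\delta^2/4)$, and $\delta^2=c_1^2/d$. ∎

*Proof of Theorem 3 iii).* Work in the centered eigenbasis and let $d=\lceil100\log n\rceil$. For $d<j\le2d$, let $m_j(x)$ be $x_j$ clipped to $[-1,1]$. Let $\hat m_j$ be the estimator computed from the noiseless responses $m_j(X_i)$.

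Let $\xi,\xi_1,\dots,\xi_n\in\mathbb R^d$ be the standardized coordinates $d<j\le 2d$ of $X,X_1,\dots,X_n$. By Gaussian tail bounds, the following hold with probability tending to one:

- No clipping occurs at any of these points, because $1/\lambda_d\gg\log n$.
- $\|\xi\|\ge0.9\sqrt d$.
- $\max_i\langle\xi_i,\xi/\|\xi\|\rangle\le2\sqrt{\log n}\le0.2\sqrt d$.

On this event, projection on the direction of $\xi$ gives
$$\sum_{d<j\le2d}\frac{\{\hat m_j(X)-m_j(X)\}^2}{\lambda_j}=\Big\|\xi-\sum_ia_i(X)\xi_i\Big\|^2\ge0.49\,d .$$
Hence some $m_j$ has risk at least $\lambda_{2d}/4$ for large $n$. ∎

### A.4 Glucodensities

*Proof of Corollary 4.* A function in $\mathcal C^1(V)$ extends to one in $\mathcal C^1(\ell^2)$. The upper bounds therefore follow from (2) and from part i) of Theorems 2 and 3.

The cubes (3) have the property used to prove Theorem 2 ii), which gives the first lower bound. The uniform law on the cube (3) is log-concave, with $\lambda_d=\|\psi\|_2^2\,d^{-3}/12$. Theorem 3 ii), with $d=\lceil\log 2n\rceil$, gives the second. ∎

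*Proof of Corollary 5.* The set $V\times[-1,1]$ also satisfies (2). Let $f$ be 1-Lipschitz on it. After subtracting a constant, $|f|\le C$. Lemmas 7 and 10, with $s=1$, give $h=\chi\bar F$ such that
$$\sup|f-h|\le C/\log n,\qquad\|h\|_{H_\sigma}\le Cn^{1/8}.$$
The kernel on the product space is the product of the two kernels. Hence the integrals of $h$ under $P_{X,Y}$ and $P_X\otimes P_Y$ differ by at most $\|h\|_{H_\sigma}\Delta$. Kantorovich duality gives the stated inequality.

The statistic $\hat\Delta$ is built from unbiased averages of bounded, independent, Hilbert-valued variables, so $E|\hat\Delta-\Delta|\le Cn^{-1/2}$. Under the null, $\Delta=0$. Under the alternative, $\Delta\ge cn^{-1/8}/\log n\ge2n^{-1/4}$ for large $n$. Markov's inequality bounds both error probabilities.

For the lower bound, let $X$ be uniform on the set $\mathcal X$ from the proof of Theorem 2. Under the null, let $Y$ be an independent fair sign. Under the alternative, let $Y=\epsilon_X$, with independent fair signs $(\epsilon_z)$. After averaging over these signs, the two laws of the sample agree unless a covariate is repeated, which has probability at most $1/n$.

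Take $m_\epsilon$ from (6) with $s=1$. The function $(x,y)\mapsto y\,m_\epsilon(x)$ is 2-Lipschitz on $V\times[-1,1]$. It shows that $\mathcal D\ge c_0r(1-\bar\epsilon^{\,2})/2$, where $\bar\epsilon$ is the average sign. This is at least $c/\log n$ with probability tending to one. Therefore the sum of the two worst-case error probabilities of any test is at least $1-o(1)$. ∎
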